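\documentclass[10pt,twocolumn]{article}

\usepackage[margin={1.5cm,1.5cm}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\defterm}[1]{\underline{\textit{#1}}}
\newcommand{\meth}[1]{\llbracket #1 \rrbracket}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\del}{\mathsf{cut}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\seq}{\mathbin{;}}

\begin{document}

\title{Series-Parallel Translations of Ground HTNs:\\ A Dichotomy and an Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
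\maketitle

\begin{abstract}
A Hierarchical Task Network (HTN) method may arrange its subtasks in any partial order, whereas the recipes of typical Belief-Desire-Intention (BDI) agent languages are series-parallel. Past work has left open whether the former can be translated into the latter. This paper settles the question for ground domains and for translations that preserve the set of successful action sequences.
We show that a partial order can be eliminated from every domain without auxiliary state if and only if it contains no induced `N'. For any other partial order there is a recursive domain on which every series-parallel translation needs $\Omega(n)$ state changes for infinitely many solution lengths $n$, even with finitely many auxiliary beliefs, silent actions, and failure recovery.
This bound is tight. Every ground HTN planning problem, state-constraints included, has a nondeterministic series-parallel translation that produces each solution of length $n$ with $O(n)$ actions.
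The lower bound is one case of an exact criterion for all classes of orders that contain the series-parallel ones and are closed under restriction and substitution. It follows that, for each $k\geq4$, methods with $k$ subtasks cannot in general be replaced by smaller ones without auxiliary state. We also show that, without auxiliary state or actions, non-recursive domains can require exponentially large translations.
\end{abstract}

\section{Introduction}

Hierarchical Task Network (HTN) planners \cite{Erol} and Belief-Desire-Intention (BDI) agents \cite{Rao,Winikoff} both work from a library of recipes, each of which refines a task into subtasks. The resemblance is close enough for an HTN planner to serve as the lookahead component of a BDI agent \cite{Sardina}. The two recipe languages differ, however, in how subtasks may be ordered. A recipe in the BDI language CAN is assembled by sequential and parallel composition, while an HTN method may impose any partial order. The smallest order available only to the latter is the four-element `N', given by $1\prec3$, $1\prec4$ and $2\prec4$.

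Our motivation is de Silva's formalism for \emph{HTN acting} \cite{deSilva18}, which executes HTN methods in the style of a BDI agent. One reason given there for a new formalism is that part of the HTN language appears to have no direct translation into BDI recipes, and has no known translation at all \cite{deSilva17}. This leaves two questions. Is a direct translation really impossible? If so, what does an indirect one cost? The syntax alone answers neither. An `N' of four actions can be replaced by its five linearisations. An `N' of four non-primitive tasks can be enforced with a belief that acts as a semaphore, although a recursive domain may have more `N's in progress than the agent has beliefs.

There is a body of work on the expressive power of planning formalisms. H\"oller et al.\ \cite{Holler} compare the solution sets of HTN problems with the Chomsky hierarchy, and Nebel \cite{Nebel} grades translations between classical formalisms by their effect on plan length. We borrow both viewpoints, but we do not require translations to have polynomial size. Recently, Oates \cite{Oates} compiled preconditions that must hold just before a method's first action into plain partially ordered HTN planning, leaving after and between state-constraints open. That compilation keeps the partial orders of the given methods.

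There is also related work in concurrency theory. The series-parallel orders are exactly the N-free ones \cite{Valdes,Gischer}, and the acyclic workflows that have a block-structured equivalent have been characterised under an equivalence that preserves concurrency \cite{Polyvyanyy}. These results compare orders, and an observer of action sequences sees less than that. Vogler \cite{Vogler} showed that interval orders describe what becomes observable when actions are refined, and distinct start and end letters have been used to tell orders apart by their languages \cite{Tschantz,Bloom}; we use both ideas. Grammars with concatenation and shuffle, and pumping arguments for them, are studied in \cite{Nederhof,Czerwinski}. To our knowledge, none of this work determines which orders can be eliminated from a recursive library, or how much auxiliary state the elimination must use.

Our contribution is an answer to both questions for ground domains, where a translation has to preserve the set of successful action sequences. We model a BDI library as a domain whose methods are series-parallel, and we prove a dichotomy for this class of orders and for every larger class closed under restriction and substitution. An order that satisfies a finite combinatorial criterion can be eliminated without any auxiliary state (Theorem~\ref{thm:direct}). Any other order forces, on some domain, linearly many state changes, with or without failure recovery (Theorem~\ref{thm:lower}). In particular, `N' cannot be eliminated directly, and partially ordered HTNs have no Chomsky-style normal form over their own atoms and actions. Without recursion a direct translation exists, but it may have to be exponentially large (Theorem~\ref{thm:size}). Finally, linearly many auxiliary actions always suffice, even for the solutions of problems in the full constraint language of \cite{Erol} (Theorem~\ref{thm:upper}). This last translation relies on guessing: it preserves what an agent can accomplish, but not the moments at which it makes its choices.

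\section{Background: HTN Planning and Acting}
\label{sec:back}

In this section we recall HTN planning \cite{Erol} and HTN acting \cite{deSilva18} for ground domains. We present both in terms of trees, as is done for planning in \cite{Geier}.

A \defterm{problem} $\Pi$ has finite sets of atoms, actions, non-primitive tasks and methods, an initial non-primitive task $t_0$, and an initial state $\II$. A \defterm{state} is a set of atoms. An \defterm{action} has a precondition, which is a conjunction of literals, an add-list and a delete-list. It is a \defterm{test} if both lists are empty, and $\op{nop}$ is the test with an empty precondition. A \defterm{method} $\meth{t,d}$, also written $t\to d$, pairs a non-primitive task with a \defterm{body} $d$, which is a non-empty finite set of labelled tasks with a constraint formula. Until Proposition~\ref{prop:constraints}, the formula is a consistent conjunction of ordering constraints $(i\prec j)$. The strict partial order that it generates is the \defterm{shape} of the method. We write $d\seq d'$ and $d\parallel d'$ for sequential and parallel composition.

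A \defterm{decomposition tree} is a finite tree of tasks with root $t_0$, in which the leaves are actions and the children of each inner node are the body of one of its methods. Each node counts as one of its own ancestors and descendants. For nodes $u$ and $v$, neither an ancestor of the other, we write $u\prec v$ if the method at their lowest common ancestor orders the child above $u$ before the child above $v$. Hence, for all descendants $u'$ of $u$ and $v'$ of $v$,
\begin{equation}\label{eq:module}
u'\prec v' \quad\text{if and only if}\quad u\prec v.
\end{equation}
A \defterm{plan} is a decomposition tree together with a linear extension of $\prec$ on its leaves that is executable from $\II$. The resulting action sequence is a \defterm{solution}, and $\sol(\Pi)$ is the set of all solutions. An occurrence of an action is a \defterm{state change} if the states before and after it differ.

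In HTN acting the tree is grown during execution, starting from the single node $t_0$ and the state $\II$. A node is \defterm{finished} if all leaves below it are executed actions. An unfinished leaf is \defterm{primary} if all nodes that precede it are finished. A task is \defterm{stuck} in a state if it is an action that is not applicable there, or a non-primitive task with no method. There are three kinds of step.
\begin{itemize}
\item \emph{Reduction.} A primary non-primitive leaf receives the body of one of its methods as children. Its other methods are recorded as untried.
\item \emph{Action.} An applicable primary action is executed.
\item \emph{Replacement.} An unfinished inner node, all of whose primary leaves are stuck, loses its proper descendants and receives the body of an untried method. That method is then no longer untried.
\end{itemize}
Only primary leaves are reduced, so every unfinished inner node has a primary leaf below it. A sequence of steps is a \defterm{successful trace} if it leaves the root finished, and $\act(\Pi)$ is the set of action sequences performed by successful traces. The successful traces without replacements perform exactly the solutions, since any plan can be followed by reducing tasks when they are first needed. Thus $\sol(\Pi)\subseteq\act(\Pi)$, and the inclusion can be strict \cite{deSilva18}.

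\subsection*{A Running Example}

Consider a rover with four daily activities: (1) imaging a site, (2) drilling, (3) cleaning its cameras, and (4) reporting to the lander. Cleaning must follow imaging, and reporting must follow both imaging and drilling. This is the shape $\NN$, with $1\prec3$, $1\prec4$ and $2\prec4$. Activity $i$ acquires some number of resources, one per action $a_i$, and then releases them, one per action $b_i$. The action $\#$ ends the day.

More generally, let $P$ be any shape on $\{1,\ldots,k\}$. The problem $\Pi_P$ has no atoms, and its methods are
\[
\begin{array}{rcl}
t_0&\to&\op{day}\seq\# \quad\mid\quad \op{day}\seq\#\seq t_0,\\
\op{day}&\to&X_1,\ldots,X_k\ \text{ordered by}\ P,\\
X_i&\to&a_i\seq b_i\quad\mid\quad a_i\seq X_i\seq b_i.
\end{array}
\]
A solution is a sequence of \emph{rounds}, each terminated by $\#$. Within a round, the actions of activity $i$ spell $a_i^rb_i^r$ for some $r\geq1$ that may depend on $i$, and they come before all actions of activity $j$ whenever $(i,j)\in P$. No task is ever stuck, so $\act(\Pi_P)=\sol(\Pi_P)$. The rover's problem is $\Pi_\NN$.

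\section{Preliminaries and Assumptions}
\label{sec:prelim}

In this section we define the target languages and the notions of translation, and we prove two facts about decomposition trees.

We treat a shape as a set of ordered pairs. To \emph{substitute} a shape $Q$ for an element $i$ of a shape $P$ is to replace $i$ by a copy of $Q$, each element of which relates to the rest of $P$ as $i$ did.

\begin{definition}[Closed Class]
A class $\FF$ of shapes is \defterm{closed} if it contains both two-element shapes and is closed under isomorphism, substitution, and taking non-empty induced suborders. An \defterm{$\FF$-problem} is a problem whose methods all have shapes in $\FF$.
\end{definition}

For $k\geq2$, let $\FF_k$ be the class of shapes built by substitution from shapes with at most $k$ elements. This class is closed. Using fresh tasks, a method with a shape in $\FF_k$ can be split into methods with at most $k$ subtasks, without affecting the solutions. The class $\FF_2$ consists of the \defterm{series-parallel} shapes, which are exactly those with no induced $\NN$ \cite{Valdes}.

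We take series-parallel problems as our model of BDI libraries. Context conditions are represented by tests, and belief updates by actions. The model assumes finitely many ground beliefs, as in the function-free language of \cite{deSilva18}; an agent that could create fresh identifiers would not run short of semaphores.

\begin{definition}[Translation]
A problem $\Pi'$ is a \defterm{direct translation} of $\Pi$ if it has the same atoms, actions, initial state and solutions. More generally, let $L$ be a set of action sequences of $\Pi$, and let $h$ map each action of $\Pi'$ to an action of $\Pi$ or to the empty sequence. Then $\Pi'$ \defterm{implements} $L$ \emph{by planning} if $h(\sol(\Pi'))=L$, and \emph{by acting} if $h(\act(\Pi'))=L$. A \defterm{witness} for $\sigma\in L$ is a sequence $\sigma'$ in $\sol(\Pi')$ (resp.\ $\act(\Pi')$) with $h(\sigma')=\sigma$.
\end{definition}

An implementation has \defterm{linear overhead} if there is a constant $c$ such that every $\sigma\in L$ has a witness of length at most $c|\sigma|$. It is \defterm{faithful} if \textit{(i)} it has the atoms of $\Pi$, with the same initial values; \textit{(ii)} an action mapped to $a$ has the precondition and effects of $a$ on these atoms; and \textit{(iii)} no other action modifies them. Our lower bound on state changes holds for all implementations, and the implementations that we construct are faithful.

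Both the lower and the upper bounds cut a tree into pieces. A \defterm{context} is the set of descendants of a node, its \emph{top}, possibly minus the descendants of one lower node, its \emph{hole}. The following partition is of a standard kind.

\begin{proposition}\label{prop:partition}
Let $T$ be a tree in which nodes have at most $\Delta$ children and weight $0$ or $1$, with total weight $W$. Let $M_0$ be a set of nodes and $s\geq2$. There is a set of nodes $M\supseteq M_0$, with $|M|\leq2(|M_0|+W/s)$ and with no leaves outside $M_0$, such that $T-M$ has at most $\Delta|M|+1$ components, each of which is a context of weight less than $s$.
\end{proposition}
\begin{proof}
Visit the nodes bottom-up, and select a node if its subtree, without the subtrees of the nodes already selected, has weight at least $s$. At most $W/s$ nodes are selected, none of them is a leaf, and removing them leaves components of weight less than $s$. Let $M$ be the closure of $M_0$ and the selected nodes under lowest common ancestors, which at most doubles their number.

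The top of each component of $T-M$ is the root or a child of a node in $M$, which bounds the number of components. If two nodes of $M$ had their parents in one component, their lowest common ancestor would lie both in that component and in $M$. Thus each component has at most one hole.
\end{proof}

Given a problem, we use $\Delta\geq2$ for a bound on the size of its bodies, $q$ for its number of tasks, and $s_0$ for $\Delta^{2q}$. The next fact is the usual pumping argument, applied downwards.

\begin{proposition}\label{prop:prune}
Let $C$ be a context in a plan such that no leaf of $C$ is a state change. There is a set $\del(C)$ of leaves of $C$, comprising all but at most $s_0$ of them, whose deletion from the sequence of leaves yields the sequence of another plan. The tree of that plan is unchanged outside $C$.
\end{proposition}
\begin{proof}
Call the nodes of $C$ above its hole the \emph{spine}, which is empty if there is no hole. Suppose that $u\in C$ has a proper descendant $v\in C$ with the same task, and that $u$ and $v$ are both on the spine or both off it. Replace the subtree of $u$ by that of $v$. This gives a decomposition tree and deletes only nodes of $C$. By (\ref{eq:module}), the order $\prec$ on the remaining leaves is unchanged. No state change is deleted, so the remaining sequence is still executable.

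Repeat this for as long as possible. Every downward path in what remains of $C$ then has at most $2q$ inner nodes, so at most $s_0$ leaves remain.
\end{proof}

\section{A Criterion for Translation}

We now define the criterion and show that it is sufficient for a direct translation. In a plan, each subtask of a method occupies an interval, from its first action to its last. A translation may guess how these intervals will overlap, and use a different shape for each guess.

\begin{definition}[Schedule]
A \defterm{schedule} of a shape $P$ on $\{1,\ldots,k\}$ is a linear order $\omega$ on the symbols $1^-,1^+,\ldots,k^-,k^+$ in which $i^-$ comes before $i^+$ for all $i$, and $i^+$ comes before $j^-$ for all $(i,j)\in P$. Its \defterm{interval order} is
\[
Q_\omega=\{(i,j)\mid i^+\ \text{comes before}\ j^-\ \text{in}\ \omega\}.
\]
\end{definition}

\begin{definition}[Coverability]
Let $\FF$ be a closed class. A shape $P$ is \defterm{$\FF$-coverable} if for every schedule $\omega$ of $P$ there is a shape $R\in\FF$, on the same elements, with $P\subseteq R\subseteq Q_\omega$.
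\end{definition}

In words, each schedule must be permitted by some available shape that forbids everything that $P$ forbids. The criterion is decidable whenever membership in $\FF$ is. The first theorem states that coverable shapes cost nothing at runtime.

\begin{theorem}\label{thm:direct}
Let $\FF$ be a closed class and $\Pi$ a problem whose shapes are all $\FF$-coverable. Then some $\FF$-problem is a direct translation of $\Pi$.
\end{theorem}
\begin{proof}
Replace each method, of shape $P$, by one method for each $R\in\FF$ on the same elements with $R\supseteq P$, keeping its task and subtasks. Every plan of the new problem gives a plan of $\Pi$ with the same solution.

Conversely, consider an inner node in a plan of $\Pi$. Placing $i^-$ just before the first leaf below its $i$-th child, and $i^+$ just after the last one, gives a schedule $\omega$ of its shape $P$. Use at this node a shape $R\in\FF$ with $P\subseteq R\subseteq Q_\omega$. If $(i,j)\in R$, then all leaves below child $i$ come before all leaves below child $j$. Doing this at every inner node therefore gives a plan of the new problem with the same solution.
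\end{proof}

To apply the criterion we need one more notion. A \emph{module} of a shape is a set of elements to all of which each outside element relates in the same way. A shape is \emph{prime} if it has no module with at least two elements other than the whole set. A substituted shape forms a module, so an induction on substitutions shows that no member of $\FF_k$ has an induced prime suborder with more than $k$ elements.

A shape is prime if its comparability graph or its incomparability graph is a path $1,\ldots,k$ with $k\geq4$. Indeed, a proper module $B$ with $|B|\geq2$ has an outside neighbour $v$ on the path. This $v$ is adjacent to all of $B$, so $B=\{v-1,v+1\}$. One of $v-2$ and $v+2$ exists, and it is adjacent to only one element of $B$, which is a contradiction.

Coverability is weaker than membership. For example, the shape $P$ with $1\prec4$, $2\prec4$, $2\prec5$ and $3\prec5$ is prime, so $P\notin\FF_4$. If a schedule $\omega$ has $4^-$ before $5^-$, then $R=P\cup\{(1,5)\}$ is contained in $Q_\omega$, and $R$ is an $\NN$ with $1\parallel2$ substituted for one element. The other case is symmetric, so $P$ is $\FF_4$-coverable.

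In contrast, consider the \defterm{pipeline} $Z_k$, which is the shape on $\{1,\ldots,k\}$ with $i\prec j$ if and only if $j\geq i+2$. Observe that $Z_4=\NN$. The next result states that pipelines cannot be covered by smaller shapes.

\begin{proposition}\label{prop:pipeline}
For $k\geq4$, no shape with an induced $Z_k$ is $\FF_{k-1}$-coverable. A shape is $\FF_2$-coverable if and only if it has no induced $\NN$.
\end{proposition}
\begin{proof}
The incomparability graph of $Z_k$ is a path, so $Z_k$ is prime. Moreover, $Z_k$ is the interval order of its schedule
\[
1^-\,2^-\,1^+\,3^-\,2^+\cdots k^-\,(k-1)^+\,k^+.
\]
Let $P$ have an induced $Z_k$. The schedules of $P$ are the linear extensions of the order obtained by substituting a two-element chain for each element. A linear extension of an induced suborder can always be extended to the whole order, so the schedule above extends to a schedule $\omega$ of $P$. Both $P$ and $Q_\omega$ induce $Z_k$ on the same $k$ elements, and hence so does any $R$ between them. Thus $R\notin\FF_{k-1}$.

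The second statement follows from the case $k=4$, since $\FF_2\subseteq\FF_3$ and a shape with no induced $\NN$ is itself in $\FF_2$.
\end{proof}

\section{Properties of Uncoverable Shapes}

In this section we show that the criterion is also necessary, and that a sublinear number of state changes cannot make up for its failure.

The first result recovers a covering shape from a decomposition tree. A translation need not have a subtree for each subtask of the original method. It is enough that, for each subtask, an early action and a late action lie in a common context.

\begin{proposition}\label{prop:extract}
Let $\FF$ be closed and $\omega$ a schedule of a shape $P$ on $\{1,\ldots,k\}$. Suppose that a plan of an $\FF$-problem has pairwise disjoint contexts $C_1,\ldots,C_k$ and leaves $x_i,y_i\in C_i$ such that
\begin{enumerate}
\item[\textit{(i)}] the plan executes these $2k$ leaves in the order $\omega$, reading $i^-$ as $x_i$ and $i^+$ as $y_i$; and
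\item[\textit{(ii)}] $x_i\prec y_i$ for all $i$, and $y_i\prec x_j$ for all $(i,j)\in P$.
\end{enumerate}
Then $P\subseteq R\subseteq Q_\omega$ for some $R\in\FF$.
\end{proposition}
\begin{proof}
Let $R=\{(i,j)\mid y_i\prec x_j\}$. By \textit{(ii)}, $R$ is a strict partial order that contains $P$, and by \textit{(i)}, $R\subseteq Q_\omega$.

For a node $u$, let $K(u)$ be the set of $i$ such that the top of $C_i$ is a descendant of $u$. We show by induction on the height of $u$ that $R$ induces a shape in $\FF$ on $K(u)$, whenever $K(u)\neq\emptyset$. At the root this gives $R\in\FF$.

Suppose first that $u$ is the top of some $C_i$. If $K(u)=\{i\}$, the claim is immediate. Otherwise, since the contexts are disjoint, $C_i$ has a hole $v$ and $K(u)=\{i\}\cup K(v)$. The leaves $x_i$ and $y_i$ lie outside the subtree of $v$, while $x_j$ and $y_j$ lie inside it for all $j\in K(v)$. By (\ref{eq:module}), $(i,j)\in R$ if and only if $y_i\prec v$, and $(j,i)\in R$ if and only if $v\prec x_i$. Neither condition depends on $j$. The order on $K(u)$ is thus a sequential or parallel composition of $\{i\}$ and $K(v)$, and it belongs to $\FF$.

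Suppose now that $u$ is not the top of any $C_i$. Then $K(u)$ is the disjoint union of the sets $K(v)$ over the children $v$ of $u$. If $i\in K(v)$ and $j\in K(v')$ for distinct children $v$ and $v'$, then $(i,j)\in R$ if and only if $v\prec v'$, again by (\ref{eq:module}). The order on $K(u)$ is thus obtained by substituting the orders on the non-empty sets $K(v)$ into an induced suborder of the shape at $u$, and it belongs to $\FF$.
\end{proof}

To cover agents that recover from failure, we need a technical step. It states that recovery can be imitated by tests without leaving a closed class.

\begin{proposition}\label{prop:tests}
Let $\FF$ be closed and $\Pi$ an $\FF$-problem. There is an $\FF$-problem $\Pi^\circ$, with the same atoms and initial state, whose actions are those of $\Pi$ and some new tests, such that erasing the new tests from $\sol(\Pi^\circ)$ gives $\act(\Pi)$.
\end{proposition}
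\begin{proof}
The new tests are a fresh $\op{nop}$ and, for each state $\JJ$, a test $?\JJ$ that is applicable only in $\JJ$. The non-primitive tasks are the triples $\tuple{t,U,E}$, where $U$ is a non-empty set of methods for $t$ and $E$ is $\op{done}$ or a state. Such a task pursues $t$ with the methods in $U$, until $t$ is finished or, if $E$ is a state, until all its primary leaves would be stuck in $E$. We write $\tuple{t,E}$ when $U$ contains all methods for $t$. The initial task is $\tuple{t_0,\op{done}}$.

Let $m$ be a method. Its \emph{$\op{done}$-body} is its body with each non-primitive $t'$ replaced by $\tuple{t',\op{done}}$, and it exists if each such $t'$ has a method. A \emph{$\JJ$-body} of $m$ is determined by a downward closed proper subset $X$ of the body. Let $Y$ be the set of minimal elements outside $X$; we require all actions in $Y$ to be stuck in $\JJ$. The $\JJ$-body is the suborder induced on $X\cup Y$. The tasks in $X$ are treated as in the $\op{done}$-body, the tasks in $Y$ that are stuck in $\JJ$ become $\op{nop}$, and every other $t'\in Y$ becomes $\tuple{t',\JJ}$.

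For each $m\in U$, the task $\tuple{t,U,E}$ has every $E$-body of $m$ as a body. If $U\neq\{m\}$, it also has the body
\[
d_\JJ\ \seq\ ?\JJ\ \seq\ \tuple{t,U\setminus\{m\},E}
\]
for each state $\JJ$ and each $\JJ$-body $d_\JJ$ of $m$. All these shapes are in $\FF$.

Consider a successful trace of $\Pi$. Each body that it creates is either finished, or discarded while unfinished by a replacement in some state $\JJ$. In the latter case, the finished subtasks form a set $X$ as above. Each member of $Y$ is then a stuck primary leaf or an unfinished inner node, and the remaining subtasks are untouched. Recording for each node the bodies that it received therefore gives a decomposition tree of $\Pi^\circ$. List the executed actions in order, and at each replacement in a state $\JJ$ insert the $\op{nop}$s of the unfinished bodies that it discards, followed by $?\JJ$. A subtask is worked on, or contributes a $\op{nop}$, only after its predecessors are finished, and a new body is started only after the replacement that creates it. Hence this list respects $\prec$. It is executable, so we have a plan of $\Pi^\circ$.

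Conversely, consider a plan of $\Pi^\circ$, and process its leaves in order. Before each leaf, reduce those tasks of $\Pi$ that correspond to its ancestors and are still unreduced, using the recorded methods. Then execute the leaf if it is an action of $\Pi$, do nothing if it is the new $\op{nop}$, and, if it is $?\JJ$, perform a replacement using the method recorded in the triple that follows it. By induction, once all leaves below a $\op{done}$-body have been processed, the corresponding node is finished. Once all leaves below a $\JJ$-body have been processed, the node is unfinished and all its primary leaves are stuck in $\JJ$. The predecessors of a subtask in a $\JJ$-body all lie in $X$, so every task is primary when it is needed. The test $?\JJ$ ensures that the state is $\JJ$, so every replacement is allowed. We thus obtain a successful trace with the required actions.
\end{proof}

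We can now prove the other half of the dichotomy. The problem $\Pi_P$ has no state at all, yet any implementation of it that cannot cover $P$ must keep changing its own state.

\begin{theorem}\label{thm:lower}
Let $\FF$ be a closed class and $P$ a shape that is not $\FF$-coverable. Let $\Pi'$ be an $\FF$-problem that implements $\sol(\Pi_P)$, by planning or by acting. There is an $\varepsilon>0$ such that, for infinitely many $\sigma\in\sol(\Pi_P)$, every witness for $\sigma$ has at least $\varepsilon|\sigma|$ state changes.
\end{theorem}
\begin{proof}
Tests are not state changes, so by Proposition~\ref{prop:tests} we may assume that the implementation is by planning. Let $h$ be its map, let $\Delta$ and $s_0$ be the constants of $\Pi'$, and let $P$ have $k$ elements. Put
\[
s=26\Delta ks_0\quad\text{and}\quad r=2ks.
\]
Let $\omega$ be a schedule of $P$ such that no $R\in\FF$ satisfies $P\subseteq R\subseteq Q_\omega$. Let $w$ be obtained from $\omega$ by writing $a_i^r$ for $i^-$ and $b_i^r$ for $i^+$. For each $m\geq1$, the sequence $\sigma=(w\#)^m$ is a solution of $\Pi_P$. We show that every witness for $\sigma$ has at least $m/2$ state changes, which gives the theorem with $\varepsilon=1/(4kr+2)$.

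Suppose instead that some plan of $\Pi'$ has image $\sigma$ and fewer than $m/2$ state changes. We name its leaves after their images under $h$. The $\#$-leaves divide the sequence of leaves into $m$ rounds, possibly followed by some leaves with empty image. Call a round \emph{quiet} if it contains no state change, not counting the $\#$-leaves that delimit it. More than $m/2$ rounds are quiet.

First, we cut the tree. Let $M_0$ consist of the $\#$-leaves and the state changes, so that $|M_0|\leq2m$. Give weight $1$ to the $a_i$-leaves and $b_i$-leaves, so that $W/s=2krm/s=4k^2m$. Proposition~\ref{prop:partition} gives $|M|\leq12k^2m$, and hence at most $13\Delta k^2m$ contexts. Proposition~\ref{prop:prune} applies to each of these contexts $C$. Call a leaf of $C$ \emph{exceptional} if it is not in $\del(C)$. In total there are at most
\[
13\Delta k^2s_0m=ksm/2
\]
exceptional leaves. We can therefore fix a quiet round $\rho$ with fewer than $ks$ of them.

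Second, we choose the contexts. Each of the $r$ many $a_i$-leaves in $\rho$ lies in a context, and more than $r-ks=ks$ of them are not exceptional. A context has weight less than $s$, so these leaves are spread over at least $k$ contexts. Choosing greedily, we obtain distinct contexts $C_1,\ldots,C_k$ and an $a_i$-leaf $x_i\in\del(C_i)$ in $\rho$ for each $i$.

Deleting $\del(C_i)$ from the plan gives another plan, whose image is a solution of $\Pi_P$. No $\#$-leaf is deleted, so what remains of $\rho$ is a round of that solution, and it has equally many $a_i$-leaves and $b_i$-leaves. Since $x_i$ was deleted, $\del(C_i)$ also contains a $b_i$-leaf $y_i$ of $\rho$.

Third, we check the conditions of Proposition~\ref{prop:extract} in the original plan. Condition \textit{(i)} holds by the definition of $w$. For \textit{(ii)}, let $(x,y)$ be a pair $(x_i,y_i)$, or a pair $(y_i,x_j)$ with $(i,j)\in P$. The plan executes $x$ before $y$, so if $x\not\prec y$, the two leaves are incomparable. The leaves of $\rho$ then have a linear extension in which $y$ comes before $x$. Using it in place of $\rho$ gives a linear extension of all the leaves, because $\rho$ is contiguous. The new sequence is executable, because all leaves of $\rho$ are applicable in the same state and leave that state unchanged. Its image, however, has a round in which $b_i$ comes before $a_i$, or $a_j$ comes before $b_i$ with $(i,j)\in P$. This is impossible, so $x\prec y$.

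Proposition~\ref{prop:extract} now gives an $R\in\FF$ with $P\subseteq R\subseteq Q_\omega$, contradicting the choice of $\omega$.
\end{proof}

A direct translation of $\Pi_P$ has no state changes. Theorems~\ref{thm:direct} and~\ref{thm:lower} therefore show that a shape can always be eliminated directly in favour of $\FF$ if and only if it is $\FF$-coverable. By Proposition~\ref{prop:pipeline}, the rover's problem $\Pi_\NN$ has no direct series-parallel translation. Similarly, for each $k\geq4$, the problem $\Pi_{Z_k}$ has at most $k$ subtasks per method, and every implementation of it with at most $k-1$ subtasks per method needs linearly many state changes. The size of methods thus induces an infinite hierarchy, whereas two subtasks are enough for totally ordered methods.

A non-recursive problem has finitely many solutions, so it always has a direct translation that lists them. The next theorem states that a single $\NN$ can make exponential growth unavoidable. The \emph{size} of a problem is here the total number of subtasks in its methods.

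\begin{theorem}\label{thm:size}
For infinitely many $r$ there is a non-recursive problem of size $O(r)$, with one method of shape $\NN$ and all others totally ordered, whose direct series-parallel translations all have size $2^{\Omega(r)}$.
\end{theorem}
\begin{proof}
Let $r\geq16$ be a multiple of $8$. The problem has no atoms. Its initial task has one method, with subtasks $X_{1,1},\ldots,X_{4,1}$ ordered by $\NN$. For $i\leq4$, $\ell\leq r$ and $e\in\{0,1\}$, there is a method
\[
X_{i,\ell}\to a_{i,\ell,e}\seq X_{i,\ell+1}\seq b_{i,\ell,e},
\]
in which $X_{i,r+1}$ is omitted. We call these actions the $a_i$-actions and $b_i$-actions. In any solution, the $b_i$-actions determine the $a_i$-actions.

Consider a direct series-parallel translation of size $z$. After splitting its methods we may assume that $\Delta=2$ and $q=O(z)$. As there are no atoms, every linear extension of the leaves of a decomposition tree is a solution. Let $\omega$ be the schedule with $Q_\omega=\NN$ from the proof of Proposition~\ref{prop:pipeline}. Each vector $\mathbf e\in\{0,1\}^{4r}$ selects one method for each $X_{i,\ell}$. It gives a solution in which the $a_i$-actions form a block at $i^-$ and the $b_i$-actions form a block at $i^+$. Fix a plan of the translation for this solution. Apply Proposition~\ref{prop:partition} with $M_0=\emptyset$, weight $1$ on the $8r$ leaves, and $s=r/8$. This places the leaves in at most $257$ contexts.

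Call a context \emph{$i$-mixed} if it contains both an $a_i$-action and a $b_i$-action. If there were at least four $i$-mixed contexts for every $i$, we could choose distinct ones $C_1,\ldots,C_4$, with an $a_i$-action $x_i$ and a $b_i$-action $y_i$ in $C_i$. Condition \textit{(i)} of Proposition~\ref{prop:extract} would hold by construction, and \textit{(ii)} because every linear extension is a solution. We would obtain $\NN\in\FF_2$, which is false.

Hence, for some $i$, at most three contexts are $i$-mixed, and they contain fewer than $3r/8$ of the $a_i$-actions. Some context $C$ therefore has no $b_i$-action and at least $(5r/8)/257>r/500$ of the $a_i$-actions. The \emph{signature} of $\mathbf e$ consists of $i$, the task at the top of $C$, and the task at its hole, if any. There are at most $4q(q+1)$ signatures.

Let $\mathbf e'$ have the same signature as $\mathbf e$, with context $C'$. Replacing $C$ by $C'$ in the tree for $\mathbf e$ gives a decomposition tree with the same $b_i$-actions, and hence the same $a_i$-actions. Thus $C$ and $C'$ contain the same $a_i$-actions, and $\mathbf e'$ agrees with $\mathbf e$ on more than $r/500$ positions that are determined by $C$. Each signature is therefore shared by at most $2^{4r-r/500}$ vectors, which gives $4q(q+1)\geq2^{r/500}$.
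\end{proof}

\section{An Algorithm for Translation}
\label{sec:algo}

In this section we show that the bound of Theorem~\ref{thm:lower} is tight, by giving an algorithm that a series-parallel library can run.

Parallel recursive tasks can act as stacks that are synchronised through the state, which is why HTN planning is undecidable \cite{Erol}. The existence of some implementation is therefore to be expected, and the difficulty lies in its overhead. Giving each task in progress a binary name would cost $\Theta(n\log n)$ actions. We instead name only pieces of the tree that have logarithmic size, and we check each kind of piece only once. This adapts the tabulation technique of \cite{Arlazarov,Gabow}.

We first describe how to add a finite control. Let $G$ be a problem without atoms, whose actions we call \emph{operations}. Let $A$ be a nondeterministic finite automaton that reads operations, and whose transitions may each carry an action of $\Pi$ or a test on its atoms. The \defterm{product} of $G$ and $A$ has the atoms of $\Pi$ and one atom for each state of $A$. Each transition becomes an action, which checks and updates the state of $A$ and has the precondition and effects of whatever it carries. Each operation becomes a non-primitive task, with a one-action method for each transition that reads it. The initial task is followed by a task that tests for an accepting state. Apart from this last test, the solutions of the product are the accepting runs of $A$ on members of $\sol(G)$ whose carried actions and tests are executable. Its shapes are those of $G$ and chains.

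Now let $G$ be the following series-parallel problem, where $\gamma$ ranges over a finite alphabet:
\[
\begin{array}{rcl}
t_0&\to&K_1\parallel\cdots\parallel K_c\parallel\op{Pool},\\
K_j&\to&\op{skip}\ \mid\ \op{push}_j(\gamma)\seq K_j\seq\op{pop}_j(\gamma)\seq K_j,\\
\op{Pool}&\to&\op{skip}\ \mid\ (\op{open}\seq V)\parallel\op{Pool},\\
V&\to&\op{close}\ \mid\ \op{write}(\gamma)\seq V\seq\op{read}(\gamma).
\end{array}
\]
We use automata that ignore $\op{skip}$ and that read a $\op{close}$ between any two $\op{open}$s. The product is then a nondeterministic machine with $c$ stacks and a \defterm{pool}, which is a multiset of words. The machine adds a word to the pool by writing it backwards, and it can remove the first symbol of any word in the pool. The stacks and the pool must be empty at the end. Two stacks simulate a tape, so a step of a multitape Turing machine, or the writing or reading of a pool symbol, costs $O(1)$ actions. The number of $\op{skip}$s exceeds the number of pushes by a constant.

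The words in the pool will describe pieces of a decomposition tree of $\Pi$.

\begin{definition}[Pattern and Script]
A \defterm{fragment} is like a decomposition tree, except that its root may be any task, and up to $\Delta$ leaves other than the root are \emph{holes}, which may also be any task. A \defterm{pattern} of a fragment with root task $t$ is a word $\op{begin}(t)\,x\,\op{end}$. Here $x$ is a linear extension of the order on the leaves, after the $j$-th hole, with task $t_j$, has been replaced by the chain $\op{call}_j(t_j)\seq\op{ret}_j$, for each $j$. A \defterm{script} is obtained from a pattern by attaching a binary string, its \emph{own name}, to both $\op{begin}$ and $\op{end}$, and attaching one binary string to both $\op{call}_j$ and $\op{ret}_j$ for each $j$. The indices $j$ are then dropped.
\end{definition}

Patterns are words over a fixed finite alphabet $\Gamma$. In a script, each name follows the symbol to which it is attached and ends with a terminator. The machine always reads a name up to its terminator before it reads anything else from the pool. At most one word in the pool therefore starts inside a name, so all symbols of a name come from the same word.

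\begin{algorithm}[t]
\small
\caption{$\textsf{Write-and-Run}$ for a fixed problem $\Pi$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\nu:=0$
\FOR{any number of iterations}
\STATE Guess a fragment and a word $\pi$, and check that $\pi$ is a pattern of the fragment\label{l:guess}
\FOR{any number of iterations}
\STATE $\nu:=\nu+1$; guess a name for each hole
\STATE Add the script of $\pi$ with these names and own name $\nu$ to the pool\label{l:write}
\ENDFOR
\ENDFOR
\STATE Read $\op{begin}(t_0)$ and its name\label{l:root}
\FOR{any number of iterations}
\STATE Do one of the following three steps:
\STATE \quad read an action of $\Pi$ and perform it;
\STATE \quad read $\op{call}(t)\mu$ and then $\op{begin}(t)\mu$, for the same $t$ and $\mu$;\label{l:call}
\STATE \quad read $\op{end}\,\mu$ and then $\op{ret}\,\mu$, for the same $\mu$\label{l:ret}
\ENDFOR
\STATE Read an $\op{end}$ and its name, empty the stacks, and accept
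\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has two main steps. A run in which a check fails does not accept.

\textbf{Step 1.} The algorithm fills the pool with scripts that have distinct own names (lines \ref{l:guess} to \ref{l:write}). A pattern is checked once and may then be copied any number of times.

\textbf{Step 2.} The algorithm interleaves the scripts (from line \ref{l:root}). A script can begin only when another one calls it, and a caller can pass the corresponding $\op{ret}$ only when the called script has ended.

The following result states that the algorithm is sound and complete, and that its overhead is linear.

\begin{proposition}\label{prop:core}
For every problem $\Pi$, some series-parallel problem faithfully implements $\sol(\Pi)$ by planning, with linear overhead.
\end{proposition}
\begin{proof}
Take the product that runs Algorithm~\ref{alg:main}, and let $h$ map each transition to the action of $\Pi$ that it carries, if any. This is faithful by construction.

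For soundness, consider an accepting run, in which all scripts are read completely. Each script, except the one begun in line~\ref{l:root}, is begun in line~\ref{l:call} by a call from a script that began earlier, which we call its parent. Each call begins exactly one script, whose root task is the task of the corresponding hole. The scripts thus form a tree, and plugging their fragments into the holes gives a decomposition tree of $\Pi$.

A $\op{ret}$ carries the same name as its $\op{call}$, which is the own name of the child begun by that call. Own names are distinct, so in line~\ref{l:ret} this $\op{ret}$ is read just after the $\op{end}$ of that child. By induction, all actions below a hole are performed between its $\op{call}$ and its $\op{ret}$. Now let $x\prec y$ be leaves of the decomposition tree. Their lowest common ancestor is an inner node of one fragment, and they descend from leaves $x'\prec y'$ of that fragment. Its pattern places $x'$, or the $\op{ret}$ of $x'$, before $y'$, or the $\op{call}$ of $y'$. Hence $x$ is performed before $y$. The actions are executable, so they form a solution of $\Pi$.

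For completeness, let $\sigma\in\sol(\Pi)$ have length $n$, and take a plan for it with the least number $\ell$ of nodes. No task repeats along a path of nodes with one child, since the path could otherwise be shortened. Fewer than $2n$ nodes do not have exactly one child, so $\ell\leq2(q+1)n$. Apply Proposition~\ref{prop:partition} with $M_0=\emptyset$, weight $1$ on every node, and
\[
s=\max\big(2,\lfloor\tfrac12\log_{|\Gamma|}\ell\rfloor\big).
\]
Each context, together with its hole, is a fragment. So is each node of $M$, with its children as holes. There are $O(\ell/s+1)$ fragments, each with at most $s+\Delta$ nodes.

We extend $\sigma$ as follows. Just before each leaf, insert the $\op{call}$ and the $\op{begin}$ of every fragment whose root has this leaf as the first one below it, from the highest fragment to the lowest. Just after each leaf, insert the $\op{end}$ and the $\op{ret}$ of every fragment whose root has it as the last one, from the lowest to the highest. Each $\op{call}$ and $\op{ret}$ belongs to the parent fragment, and they are omitted for the topmost fragment. The symbols that belong to any one fragment then form a pattern of that fragment. Group the fragments by pattern, and number them consecutively. Step~1 can write the corresponding scripts, and Step~2 can read them in the order of the extended sequence, thereby performing $\sigma$.

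It remains to count the steps of this run. A pattern has length at most $s+2\Delta+2$, so there are $O(\sqrt\ell)$ distinct patterns. Line~\ref{l:guess} is executed once for each of them and takes time polynomial in $s$, which is $O(\ell)$ in total. We keep the pattern and each of its at most $\Delta+1$ names on separate tapes. Writing and reading a script then take time linear in its length. The patterns of all the fragments have total length $O(\ell)$, and their names have total length $O((\ell/s+1)\log\ell)=O(\ell)$. Emptying the stacks at most doubles the number of stack operations. The run therefore uses $O(\ell)=O(n)$ actions.
\end{proof}

An agent that \emph{acts} on this library may do more than a planner would, because a replacement can discard a waiting script or part of a stack. The next result removes this possibility with two further atoms.

\begin{proposition}\label{prop:guard}
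For every series-parallel problem $\Pi$ there is a series-parallel problem $\Pi^*$, with $\act(\Pi^*)=\sol(\Pi^*)$, that faithfully implements $\sol(\Pi)$ with linear overhead.
\end{proposition}
\begin{proof}
Add two atoms $p_1$ and $p_2$, initially false. We may assume that every non-primitive task has a method, by giving it, if necessary, one that consists of an action with a contradictory precondition. Replace every action $a$ in a body by the \emph{gadget} $(\alpha\parallel\beta)\seq a^*$, where
\begin{itemize}
\item $\alpha$ requires $\neg p_1$ and adds $p_1$;
\item $\beta$ requires $p_1\land\neg p_2$, deletes $p_1$ and adds $p_2$; and
\item $a^*$ is like $a$, but also requires $\neg p_1\land p_2$ and deletes $p_2$.
\end{itemize}
Let $h$ map $a^*$ to $a$, and erase $\alpha$ and $\beta$. Writing the values of $p_1p_2$ as bits, the only possible moves are
\[
00\xrightarrow{\alpha}10\xrightarrow{\beta}01\xrightarrow{a^*}00
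\qquad\text{and}\qquad 01\xrightarrow{\alpha}11.
\]
A successful trace must end with a starred action, so its actions form a sequence of triples $\alpha\beta a^*$. A starred action is primary only after its own $\alpha$ and $\beta$ have been executed. By induction, until the first replacement each triple comes from a single gadget, and every gadget is untouched or finished whenever the bits are $00$.

Suppose that a successful trace has a replacement, and consider the first one. The replaced node has a primary leaf, which lies in an unfinished gadget $g$. If the bits are $00$, then the $\alpha$ of $g$ is primary and applicable. If they are $10$, the same holds for its $\beta$. The bits must therefore be $01$, and the $\alpha$ of $g$ must have been executed, as it would otherwise be primary and applicable. No other unfinished gadget has executed its $\alpha$. The replacement discards $g$, so the next action cannot be a starred one. This contradicts the form of the action sequence.

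Thus $\act(\Pi^*)=\sol(\Pi^*)$. Since gadgets are executed one at a time, this set consists of the solutions of $\Pi$ with each $a$ expanded to $\alpha\beta a^*$.
\end{proof}

We now lift the restriction on constraint formulas. A \defterm{general} problem is a ground problem whose methods may have any Boolean combination of the following constraints \cite{Erol}. Let $\II_e$ be the state after the $e$-th action of a solution, and let $f(i)$ and $g(i)$ be the positions of the first and last actions below subtask $i$. Then
\begin{itemize}
\item $(i\prec j)$ holds if $g(i)<f(j)$;
\item $(l,i)$ holds if the literal $l$ is true in $\II_{f(i)-1}$;
\item $(i,l)$ holds if $l$ is true in $\II_{g(i)}$; and
\item $(i,l,j)$ holds if $l$ is true in all $\II_e$ with $g(i)\leq e<f(j)$.
\end{itemize}
A plan is now a decomposition tree with an executable ordering of its leaves that satisfies the formula at each inner node. The construction below is related to that of Oates \cite{Oates}, who marks the subtask that acts first and uses a lock to keep checks next to it. Ours also handles after and between state-constraints, but it is not polynomial in size.

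\begin{proposition}\label{prop:constraints}
For every general problem $\Pi$, some problem with only conjunctions of ordering constraints faithfully implements $\sol(\Pi)$ by planning, with linear overhead.
\end{proposition}
\begin{proof}
We construct a product. A \emph{variant} of a method consists of a linear order $\omega$ on the symbols $i^-$ and $i^+$ of its subtasks, with each $i^-$ before $i^+$, and a truth value for each of its state-constraints. A constraint $(i,l,j)$ must be given the value true unless $i^+$ comes before $j^-$. The formula must be true under these values when $(i\prec j)$ is read as `$i^+$ comes before $j^-$'.

The problem $G$ has a method for each variant. Its body has a \emph{marker} operation for each symbol, these being ordered by $\omega$, and it has subtask $i$ between $i^-$ and $i^+$. For each $(i,l,j)$ with the value false, it also has an operation between $i^+$ and $j^-$, on which the automaton tests $\neg l$. Call the first and last markers of a body \emph{tied}, and the others \emph{free}. The initial task is placed between two free markers, and runs in parallel with one stack task for each literal.

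The automaton performs each action of $\Pi$ that it reads. It requires the markers and these actions to form a sequence of \emph{blocks}. A block consists of one free start marker, any number of tied start markers, one action, any number of tied end markers, and one free end marker, in this order. On reading $i^-$ (resp.\ $i^+$), the automaton tests that the constraints $(l,i)$ (resp.\ $(i,l)$) have their chosen values. For each $(i,l,j)$ with the value true and with $i^+$ before $j^-$, it pushes onto the stack of $l$ just after $i^+$ and pops from it just after $j^-$. A special bottom symbol tells it which stacks are empty. At the start of each block, it tests every literal whose stack is not empty.

We claim that the following holds between blocks, for each node $v$: the marker $v^-$ has been read if and only if some action of $\Pi$ below $v$ has been performed, and $v^+$ has been read if and only if all of them have. Suppose that this holds before a block whose action is the leaf $z$.

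When a tied start marker is read, nothing below the parent of its node has been performed, so the start marker of the parent is in the same block. A node has only one child with a tied start marker. The start markers of the block therefore follow a downward path. They include $z^-$, so the path ends at $z$. This restores the claim for start markers.

The end markers of the block belong to nodes whose last action is $z$, and each must wait for those below it. They therefore follow an upward path from $z$ to a node $u$ with a free end marker. Unless $u$ is the root, some sibling of $u$ has a later end marker, and so has an action that is still to be performed. No proper ancestor of $u$ is then complete. This restores the claim for end markers.

By the claim, $i^-$ is read in block $f(i)$ and $i^+$ in block $g(i)$. The ordering, before and after constraints thus have their chosen values. The test for a false $(i,l,j)$ is made in some $\II_e$ with $g(i)\leq e<f(j)$, and a true $(i,l,j)$ has an entry on its stack at the start of block $e+1$ exactly for these $e$. All constraints therefore have their chosen values, and the actions form a solution of $\Pi$.

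Conversely, take a plan of $\Pi$ with a smallest tree for a solution of length $n$. Shortening a path of nodes with one child does not alter $f$ or $g$ at any remaining node, so the tree has $O(n)$ nodes as before. Insert each start marker just before the first action of its node, top-down, and each end marker just after the last, bottom-up. At each node, choose the variant that records the resulting order and the actual truth values, and place the test for each false $(i,l,j)$ in a state that violates it. The automaton accepts this sequence, together with its stack operations, and there are $O(1)$ operations per node.
\end{proof}

The final theorem combines these results.

\begin{theorem}\label{thm:upper}
Let $L=\sol(\Pi)$ for a general problem $\Pi$, or let $L=\act(\Pi)$ for a problem $\Pi$ with only conjunctions of ordering constraints. There is a series-parallel problem that faithfully implements $L$, both by planning and by acting, with linear overhead.
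\end{theorem}
\begin{proof}
Faithful implementations with linear overhead can be composed. In the first case we apply Propositions~\ref{prop:constraints}, \ref{prop:core} and~\ref{prop:guard} in turn.

In the second case we start instead with the problem $\Pi^\circ$ of Proposition~\ref{prop:tests}, taking for $\FF$ the class of all shapes. We only need to check its overhead. Take a plan of $\Pi^\circ$ with $n\geq1$ actions of $\Pi$, and apply Proposition~\ref{prop:partition} with these leaves as $M_0$ and all weights $0$. The resulting contexts, of which there are at most $2\Delta n+1$, have only new tests as leaves. Applying Proposition~\ref{prop:prune} to each of them gives a plan with the same actions of $\Pi$ and at most $n+s_0(2\Delta n+1)$ leaves.
\end{proof}

\section{Discussion and Future Work}

The suggestion in \cite{deSilva17,deSilva18} that HTN recipes cannot be translated directly into series-parallel ones is correct, and an induced `N' is exactly what prevents it. For ground domains, we have also determined the cost of an indirect translation up to a constant factor. Each shape can either be eliminated with no auxiliary state, or needs linearly many state changes in the worst case, and linearly many auxiliary actions are always enough. Failure recovery affects neither of the two linear bounds. The same dichotomy holds for every closed class of shapes. Thus the hierarchy by method size is infinite for direct translations, but it collapses to two subtasks once linear overhead is allowed.

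Algorithm~\ref{alg:main} guesses a whole plan before it performs the first action of that plan, so an agent without lookahead would usually fail when running it. One could ask instead for a translation that keeps every choice open for as long as the HTN actor does, for example up to weak bisimilarity. Theorem~\ref{thm:lower} applies to any such translation that preserves successful termination, but we do not know whether linear overhead can still be achieved.

One could also enrich the target language. The proof of Theorem~\ref{thm:lower} deletes actions from a plan, which may violate a between state-constraint. We do not know whether series-parallel methods with such constraints can implement $\sol(\Pi_\NN)$ with sublinearly many state changes.

\begin{thebibliography}{99}
\small

\bibitem{Arlazarov}
V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Faradzev.
On economical construction of the transitive closure of a directed graph.
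\emph{Soviet Mathematics Doklady}, 11, 1970.

\bibitem{Bloom}
S.~L. Bloom and Z.~\'Esik.
Free shuffle algebras in language varieties.
\emph{Theoretical Computer Science}, 163, 1996.

\bibitem{Czerwinski}
W.~Czerwi\'nski and S.~Lasota.
Partially-commutative context-free languages.
arXiv:1208.2747, 2012.

\bibitem{deSilva17}
L.~de Silva.
BDI agent reasoning with guidance from HTN recipes.
In \emph{Proc.\ AAMAS}, 2017.

\bibitem{deSilva18}
L.~de Silva.
Addendum to ``HTN acting: A formalism and an algorithm''.
arXiv:1806.02127, 2018.

\bibitem{Erol}
K.~Erol, J.~Hendler, and D.~S. Nau.
Complexity results for HTN planning.
\emph{Annals of Mathematics and Artificial Intelligence}, 18, 1996.

\bibitem{Gabow}
H.~N. Gabow and R.~E. Tarjan.
A linear-time algorithm for a special case of disjoint set union.
\emph{Journal of Computer and System Sciences}, 30, 1985.

\bibitem{Geier}
T.~Geier and P.~Bercher.
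On the decidability of HTN planning with task insertion.
In \emph{Proc.\ IJCAI}, 2011.

\bibitem{Gischer}
J.~L. Gischer.
The equational theory of pomsets.
\emph{Theoretical Computer Science}, 61, 1988.

\bibitem{Holler}
D.~H\"oller, G.~Behnke, P.~Bercher, and S.~Biundo.
Language classification of hierarchical planning problems.
In \emph{Proc.\ ECAI}, 2014.

\bibitem{Nebel}
B.~Nebel.
On the compilability and expressive power of propositional planning formalisms.
\emph{Journal of Artificial Intelligence Research}, 12, 2000.

\bibitem{Nederhof}
M.-J. Nederhof, G.~Satta, and S.~Shieber.
Partially ordered multiset context-free grammars and free-word-order parsing.
In \emph{Proc.\ IWPT}, 2003.

\bibitem{Oates}
H.~Oates.
But it was true when I checked: Compiling SHOP-style method preconditions into partially-ordered HTN planning.
arXiv:2611.11055, 2026.

\bibitem{Polyvyanyy}
A.~Polyvyanyy, L.~Garc\'ia-Ba\~nuelos, and M.~Dumas.
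Structuring acyclic process models.
\emph{Information Systems}, 37, 2012.

\bibitem{Rao}
A.~S. Rao.
AgentSpeak(L): BDI agents speak out in a logical computable language.
In \emph{Proc.\ MAAMAW}, 1996.

\bibitem{Sardina}
S.~Sardina, L.~de Silva, and L.~Padgham.
Hierarchical planning in BDI agent programming languages: A formal approach.
In \emph{Proc.\ AAMAS}, 2006.

\bibitem{Tschantz}
S.~T. Tschantz.
Languages under concatenation and shuffling.
\emph{Mathematical Structures in Computer Science}, 4, 1994.

\bibitem{Valdes}
J.~Valdes, R.~E. Tarjan, and E.~L. Lawler.
The recognition of series parallel digraphs.
\emph{SIAM Journal on Computing}, 11, 1982.

\bibitem{Vogler}
W.~Vogler.
Failures semantics based on interval semiwords is a congruence for refinement.
\emph{Distributed Computing}, 4, 1991.

\bibitem{Winikoff}
M.~Winikoff, L.~Padgham, J.~Harland, and J.~Thangarajah.
Declarative and procedural goals in intelligent agent systems.
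In \emph{Proc.\ KR}, 2002.

\end{thebibliography}

\end{document}
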